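\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayes-optimal models for local depth-based classification of directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local cosine distance depth orders directional data at a locality level $\beta$. We study the distributions for which the resulting DD-classifier is Bayes optimal at fixed levels. If the depth ordering of an absolutely continuous distribution does not change over some interval of levels, however short, then its density is either a constant plus one spherical harmonic or a function of a Cartan--M\"unzner isoparametric polynomial. Conversely, the first family and the monotone members of the second give Bayes-optimal classifiers at all small levels. For positive analytic densities this list is exact: any other density is optimally separated from all its rotations at only finitely many levels. Exactly three families are optimal at every level. They contain the von Mises--Fisher and Watson distributions, but not the general Bingham or Kent distributions.
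\end{abstract}

\section{Introduction}

Directional observations are points of the unit sphere $S^{q-1}\subset\mathbb R^q$. They describe orientations, axes and, after a transformation, compositions \citep{MJ}. A depth function ranks such observations by centrality, and the DD-classifier of \citet{Li} labels a point according to its depths in two competing classes. The data are thereby reduced to two numbers, whatever $q$ is. The basic theoretical question is when this reduction loses nothing.

The classical answers are sufficient conditions of symmetry. In Euclidean space, depth classifiers reach the Bayes risk for unimodal elliptical distributions \citep{GC,Li}. On the sphere, \citet{Ven} proved optimality for unimodal, rotationally symmetric classes that differ only in location and have equal priors.

Local depths \citep{PVB} are meant to go beyond such models. \citet{GRP} localized the cosine distance depth of \citet{PPP} by averaging over the nearest fraction $\beta$ of the distribution. Their consistency theorem assumes, in its condition (A1), that the DD-classifier equals the Bayes classifier at some fixed level. Their simulations also suggest that the choice of $\beta$ matters little. They do not determine for which distributions either statement holds exactly.

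This work addresses both questions. We call $\beta$ a Bayes level of a density if the DD-classifier at that level separates the density optimally from each of its rotations. Two families of densities emerge. A \emph{harmonic} density is a constant plus one spherical harmonic. An \emph{isoparametric} density is constant on a family of parallel hypersurfaces with constant principal curvatures. We prove the following for every $q\ge3$.
\begin{enumerate}
\item If the depth ordering is the same over an interval of levels, the density is harmonic or isoparametric. No regularity of the density is required (Theorem~\ref{rigid}).
\item Harmonic and monotone isoparametric densities have all small levels as Bayes levels (Theorem~\ref{converse} and Corollary~\ref{cont}). Every other positive, nonconstant analytic density has finitely many (Theorem~\ref{analytic}).
\item Exactly three families have every level as a Bayes level (Theorem~\ref{all}).
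\end{enumerate}
For the local cosine depth, the role of the elliptical distributions is thus played by objects from differential geometry, whose classification was begun by Cartan and completed by \citet{Chi}.

The closest mathematical precedents concern solutions of the heat equation with time-invariant level surfaces \citep{Al,Sak,MM}. The local alternative between isoparametric functions and eigenfunctions comes from that literature, and averaging over isoparametric hypersurfaces is used there by \citet{Savo}. Here the depth is nonlinear in the distribution and is given only on a short interval of levels, so the main task is to pass from the local alternative to a global statement about the density. We do so by unique continuation for a wave equation. The converse rests on the positivity theorem of \citet{Gas} for Jacobi polynomials.

Section~\ref{s2} recalls the depth and introduces the two families. Section~\ref{s3} reduces Bayes optimality to a property of one density. Section~\ref{s4} proves the rigidity theorem and its converse, and Section~\ref{s5} applies them to the classifier. Section~\ref{s6} contains examples and Section~\ref{s7} concludes.

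\section{Local depth and models for directional data}\label{s2}

Throughout, $q\ge3$, $d=q-1$ and $S=S^{q-1}$. Densities are taken with respect to the uniform distribution $\sigma$, and $\nabla$ and $\Delta$ are the gradient and Laplacian of $S$. We write $f_n$ for the projection of $f$ on the spherical harmonics of degree $n$, so that $\Delta f_n=-n(n+d-1)f_n$.

\begin{definition}[Local cosine distance depth]
Let $F$ have density $f$ and let $\beta\in(0,1]$. The local cosine distance depth of $x\in S$ is
\[
D_\beta(x)=D_\beta(x,F):=2-\frac1\beta\int_{C}(1-\ip xy)\,dF(y),
\]
where $C$ is any spherical cap centred at $x$ with $F(C)=\beta$.
\end{definition}

This is the population depth $\mathrm{LCDD}^{(\beta)}$ of \citet{GRP}. Up to affine changes, it is the support function of a zonoid region \citep{KM} and the squared distance to a measure \citep{CCM}. The cap maximizes $\int_C\ip xy\,dF(y)$ among sets of mass $\beta$, so $D_\beta$ is Lipschitz. For orthogonal $O$ we have $D_\beta(x,OF)=D_\beta(O^{-1}x,F)$.

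We need the following results of Cartan and of \citet{Mu}; see \citet[Chapter 3]{CR}.

\medskip\noindent\textbf{I1.} Let $u$ be smooth on an open subset of $S$, with $\nabla u\ne0$, and let $|\nabla u|^2$ and $\Delta u$ be smooth functions of $u$. Then the level sets of $u$ are locally parallel hypersurfaces with constant principal curvatures. Each connected piece of a level set is open in a level set of a homogeneous polynomial $P$, whose neighbouring level sets in $S$ are the parallel hypersurfaces. The degree $g\in\{1,2,3,4,6\}$ of $P$ is the number of distinct principal curvatures. We call $P$ a \emph{Cartan--M\"unzner polynomial} and its level sets in $S$ its \emph{leaves}.

\medskip\noindent\textbf{I2.} On $S$ we have $P=\cos g\theta$, where $\theta\in[0,\pi/g]$ is the geodesic distance to $N=\{P=1\}$. The leaves are compact connected submanifolds. They are hypersurfaces, except for $\{P=\pm1\}$, which have codimensions $m_\pm+1$. Here $m_\pm\ge1$ and $g(m_++m_-)=2(d-1)$. The polynomial $-P$ has the same properties with $m_+$ and $m_-$ exchanged.

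\medskip\noindent\textbf{I3.} A uniform point of $S$ can be written as $z\cos\theta+\nu\sin\theta$. Here $z$ is uniform on $N$, $\nu$ is a uniform unit normal to $N$ at $z$, and $\theta$ is independent of $(z,\nu)$, with density $\varpi(\theta)\propto\sin^{m_+}(g\theta/2)\cos^{m_-}(g\theta/2)$.

\medskip
On functions of $\theta$ it follows that
\begin{equation}\label{radial}
\Delta=\partial_\theta^2+\kappa(\theta)\partial_\theta,\qquad
\kappa=\frac{\varpi'}{\varpi}=\frac g2\Big(m_+\cot\frac{g\theta}2-m_-\tan\frac{g\theta}2\Big).
\end{equation}
An \emph{isoparametric coordinate} is a function $Q=\cos h\theta$ of one of two types, with associated parameters $a=(m_+-1)/2$ and $b$:
\[
Q=P,\quad h=g,\quad b=\tfrac{m_--1}2;\qquad\text{or, if } m_+=m_-,\qquad Q=2P^2-1,\quad h=2g,\quad b=-\tfrac12 .
\]
In both cases $h(a+b+1)=d-1$, and \eqref{radial} becomes
\begin{equation}\label{jacobi}
\Delta\,\psi(Q)=h^2\big[(1-Q^2)\psi''(Q)+(b-a-(a+b+2)Q)\psi'(Q)\big].
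\end{equation}
Let $p_k^{a,b}$ be the Jacobi polynomial normalized by $p_k^{a,b}(1)=1$. By \eqref{jacobi}, $p_k^{a,b}(Q)$ is a spherical harmonic of degree $hk$.

\begin{definition}[Harmonic and isoparametric densities]
A density $f$ is \emph{harmonic} if $f=1+f_n$ a.e.\ for some $n\ge1$. It is \emph{isoparametric} if it is a.e.\ a function of a Cartan--M\"unzner polynomial. It is \emph{monotone isoparametric} if it is a continuous, strictly monotone function of an isoparametric coordinate.
\end{definition}

For $g=1$ we have $P=\ip\mu x$. The two types of coordinate then cover the von Mises--Fisher and the Watson densities, respectively.

\section{Bayes optimality in the depth space}\label{s3}

Consider classes $F_1,F_2$ with densities $f^{(1)},f^{(2)}$ and priors $\pi_1,\pi_2>0$. Given a separator $s$, the population DD-classifier is
\[
C_{\beta,s}(x)=\begin{cases}2,&\text{if } D_\beta(x,F_2)\ge s\big(D_\beta(x,F_1)\big),\\ 1,&\text{otherwise.}\end{cases}
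\]
The risk of a classifier exceeds the Bayes risk by the integral of $|\pi_1f^{(1)}-\pi_2f^{(2)}|$ over the set where it differs from the Bayes rule.

A directional model has no preferred frame, so it contains $OF$ whenever it contains $F$. Optimality over such a model therefore requires at least the following.

\begin{definition}[Bayes level]
A number $\beta\in(0,1)$ is a \emph{Bayes level} of $f$ if, for every orthogonal $O$, there is a nondecreasing $s$ such that $C_{\beta,s}$ attains the Bayes risk for $F_1=F$, $F_2=OF$ and equal priors. The set of Bayes levels is denoted by $B(f)$.
\end{definition}

We call $f$ \emph{regular} if it is continuous, positive, and not constant on any nonempty open set.

\begin{proposition}\label{reduce}
If $f$ is regular, then $\beta\in B(f)$ if and only if $D_\beta$ is a strictly increasing function of $f$. If $\beta$ is a Bayes level of two regular densities $f^{(1)}$ and $f^{(2)}$, then for any priors some continuous increasing $s$ makes $C_{\beta,s}$ a Bayes classifier for that pair.
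\end{proposition}

\begin{proof}
Suppose that $f^{(j)}=\psi_j(D_\beta(\cdot,F_j))$ with $\psi_j$ strictly increasing. Each $\psi_j$ maps a compact interval onto a compact interval, so it extends to a homeomorphism of $\mathbb R$. The separator $s=\psi_2^{-1}\circ(\pi_1\psi_1/\pi_2)$ then gives the Bayes rule. It remains to prove the ``only if'' statement.

Let $\beta\in B(f)$ and write $D=D_\beta$. We claim that there are no points $x,y$ with $f(x)>f(y)$ such that $D(x')\le D(y')$ for all $x'$ near $x$ and $y'$ near $y$. Otherwise let $O$ be the reflection exchanging $x$ and $y$. For $z$ near $x$, the Bayes rule gives $z$ the label 1 and $Oz$ the label 2. If $C_{\beta,s}$ did the same, then
\[
D(Oz)<s(D(z))\le s(D(Oz))\le D(z),
\]
which is impossible. So every nondecreasing $s$ has positive excess risk, and the claim follows.

By the claim, $f(x)>f(y)$ implies $D(x)\ge D(y)$. If equality held, $D$ would be constant on the open set $\{f(y)<f<f(x)\}$, and two points of that set would contradict the claim. Finally, if $f(x)=f(y)$ and $D(x)<D(y)$, then $f$ would be constant on the nonempty open set $\{D(x)<D<D(y)\}$, contrary to regularity.
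\end{proof}

Thus the regular densities with Bayes level $\beta$ form the largest orthogonally invariant model of regular densities on which the DD-classifier at level $\beta$ is optimal.

\section{Local Cosine Distance Depth across locality levels}\label{s4}

\subsection{Duality and the wave equation}

For $t\in[-1,1]$ and $v\in L^1(\sigma)$, let
\[
T_tv(x)=\int(\ip xy-t)_+\,v(y)\,d\sigma(y).
\]
The operator $T_t$ is self-adjoint on $L^2$ and bounded from $L^1$ to $C(S)$. By the Funk--Hecke formula, it multiplies harmonics of degree $n$ by
\[
\tau_n(t)=c_d\int_t^1(s-t)\,p_n^{d/2-1,d/2-1}(s)\,(1-s^2)^{d/2-1}\,ds,\qquad c_d>0 .
\]
For each $n$, $\tau_n(t)>0$ when $t<1$ is close enough to 1. Put
\[
\Phi(x,t)=T_tf(x),\qquad M(x,t)=F\{y:\ip xy>t\},\qquad H(x,\beta)=\beta\,(D_\beta(x)-1),
\]
with $H(x,0)=0$. The functions $\Phi$ and $M$ are jointly continuous.

The first part of the next lemma is the duality of \citet{RU}. The second is an integrated form of Darboux's equation for spherical means.

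\begin{lemma}\label{dual}
Let $f$ be any density.
\begin{itemize}
\item[(i)] For $\beta\in[0,1]$ and $t\in[-1,1]$ we have $H(x,\beta)\le\Phi(x,t)+\beta t$, with equality if and only if $M(x,t)=\beta$.
\item[(ii)] For $\chi\in C_c^\infty(-1,1)$, the function $u_\chi=\int\Phi(\cdot,t)\chi(t)\,dt$ is smooth, and $\Delta u_\chi=u_{L^*\chi}$, where $L^*$ is the formal adjoint of $L=(1-t^2)\partial_t^2+d\,t\,\partial_t-d$. Hence $w=\Phi$ solves
\begin{equation}\label{wave}
\Delta w=Lw\quad\text{on } S\times(-1,1)
\end{equation}
in the sense of distributions.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $C$ is a cap of mass $\beta$ about $x$, then $H(x,\beta)-\beta t=\int_C(\ip xy-t)\,dF(y)\le\Phi(x,t)$. Equality means that $C$ equals $\{y:\ip xy>t\}$ up to an $F$-null set.

(ii) We have $u_\chi(x)=\int K_\chi(\ip xy)\,dF(y)$, where $K_\chi(s)=\int(s-t)_+\chi(t)\,dt$ is smooth and $K_\chi''=\chi$. Applying $\Delta$ replaces the kernel by $(1-s^2)K_\chi''-d\,sK_\chi'$. This function vanishes near $s=-1$ and has second derivative $L^*\chi$, so it equals $K_{L^*\chi}$.
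\end{proof}

By (i), $H(x,\cdot)$ is concave, and $M(x,t)=\beta$ exactly when $t$ is a supergradient of $H(x,\cdot)$ at $\beta$.

We use Holmgren's theorem \citep[Theorem 8.6.5]{Ho}: if a distribution solves a homogeneous linear equation with analytic coefficients and vanishes on one side of a noncharacteristic $C^1$ hypersurface, then it vanishes near that hypersurface. In the variable $r=\arccos t$, the principal part of \eqref{wave} is $\Delta-\partial_r^2$. So cylinders $\Sigma\times(t_1,t_2)$ over hypersurfaces $\Sigma\subset S$ are noncharacteristic, and so are graphs $r=\rho(x)$ with $|\nabla\rho|<1$.

\begin{lemma}\label{cauchy}
Let $R:S\to(0,\pi)$ be 1-Lipschitz for the geodesic distance. A distribution solution $w$ of \eqref{wave} that vanishes near the graph $t=\cos R(x)$ vanishes on $S\times(t_0,1)$ for some $t_0<1$.
\end{lemma}

\begin{proof}
Mollify $R$ over rotations close to the identity, and multiply by a constant slightly below 1. This gives a smooth $\rho:S\to(0,\pi)$ with $|\nabla\rho|<1$ such that $w$ vanishes near the graph $r=\rho(x)$. The graphs $r=s\rho(x)$, $0<s\le1$, are compact and noncharacteristic. Let $s_*$ be the infimum of those $s$ for which $w$ vanishes near $\{s\rho\le r\le\rho\}$. If $s_*>0$, Holmgren's theorem and compactness allow a smaller value. Hence $w=0$ for $0<r<\min\rho$.
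\end{proof}

\subsection{Depth orderings that do not depend on the level}

\begin{theorem}[Rigidity]\label{rigid}
Let $F$ have a density $f\in L^1(\sigma)$. Suppose that the functions $D_\beta$ induce the same ordering of $S$ for all $\beta$ in a dense subset of a nonempty open interval $I\subset(0,1)$. Then $f$ is harmonic or isoparametric.
\end{theorem}

\begin{proof}
Fix $\beta_0$ in the dense subset and put $\phi=D_{\beta_0}$. By continuity in $\beta$, $H(\cdot,\beta)$ is a nondecreasing function of $\phi$ for every $\beta\in I$.

\medskip\noindent\textbf{Step 1: smooth functions on bands.}
Let $R(x)\in(0,\pi)$ be the smallest geodesic radius of a cap of mass $\beta_0$ about $x$. It is 1-Lipschitz by the triangle inequality. Moreover $\cos R(x)$ is the largest supergradient of $H(x,\cdot)$ at $\beta_0$. It therefore depends only on $c=\phi(x)$, and we denote it by $t_c$.

The compact set $\{\phi=c\}\times\{t_c\}$ lies in the open set $\{M\in I\}$. So for each $c\in\phi(S)$ we can choose a band $U_c=\{|\phi-c|<\varepsilon_c\}$ and an open interval $I_c\subset(-1,1)$ such that $M\in I$ on $U_c\times I_c$, and such that $\cos R(U_c)$ lies in a compact subset of $I_c$. The sets $U_c\times I_c$ cover the graph of $\cos R$.

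Let $x,y\in U_c$ with $\phi(x)\ge\phi(y)$, let $t\in I_c$, and put $\beta=M(y,t)$. Lemma~\ref{dual} gives
\[
\Phi(x,t)\ge H(x,\beta)-\beta t\ge H(y,\beta)-\beta t=\Phi(y,t).
\]
The second inequality is strict if $\phi(x)>\phi(y)$ and $t=\cos R(y)$. Consequently:
\begin{itemize}
\item[(a)] For $t\in I_c$, $\Phi(\cdot,t)$ is a function of $\phi$ on $U_c$. So is every element of the space $V_c=\{u_\chi:\chi\in C_c^\infty(I_c)\}$, which is invariant under $\Delta$.
\item[(b)] If $0\le\chi\in C_c^\infty(I_c)$, then $u_\chi$ is a strictly increasing function of $\phi$ on the part of $U_c$ where $\chi(\cos R)>0$.
\end{itemize}
For each $c$, fix $u\in V_c$ that is a strictly increasing function of $\phi$ on all of $U_c$. Level sets of $u$ will always be taken in $U_c$; they are level sets of $\phi$, hence compact. Each $v\in V_c$ equals $\psi_v(u)$ on $U_c$. By compactness, $K=u(U_c)$ is an interval and $\psi_v$ is continuous on it.

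Let $K_0=\{u(x):x\in U_c,\ \nabla u(x)\ne0\}$, an open subset of $K$. Restriction to a curve transversal to a level set shows that $\psi_v$ is smooth on $K_0$. At \emph{every} point of $U_c$ where $u\in K_0$, we therefore have
\begin{equation}\label{chain}
\psi_{\Delta v}(u)=\psi_v''(u)\,|\nabla u|^2+\psi_v'(u)\,\psi_{\Delta u}(u).
\end{equation}

\medskip\noindent\textbf{Step 2: the case where $\psi_v''(e)\neq0$ for some $c$, $v\in V_c$ and $e\in K_0$.}
By \eqref{chain}, $|\nabla u|^2$ is a smooth function of $u$ near $\{u=e\}$. It is positive there, because $e\in K_0$. Apply \textbf{I1} to a component of this compact hypersurface. By \textbf{I2}, the component is a whole leaf of a Cartan--M\"unzner polynomial $P$. Hence $u$, and with it $\phi$, is constant on each leaf for $\theta$ in some open interval.

Let $A$ be the operator that averages over leaves. In $L^2$ it is the orthogonal projection on the closed span of the harmonics $p_k^{a,b}(P)$. It thus commutes with $T_t$ on $L^2$, and by density on $L^1$. So
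\[
w(\cdot,t)=\Phi(\cdot,t)-A\Phi(\cdot,t)=T_t(f-Af)
\]
is a continuous solution of \eqref{wave}.

Enlarge the interval above to a maximal interval $[\theta_1,\theta_2]$ on whose leaves $\phi$ is constant. Suppose that $\theta_2<\pi/g$, and now let $c$ be the value of $\phi$ on $\Sigma=\{\theta=\theta_2\}$. By (a), $w=0$ on $\{\theta_2-\varepsilon<\theta<\theta_2\}\times I_c$ for small $\varepsilon$. By Holmgren's theorem and the compactness of $\Sigma$,
\[
w=0\quad\text{on }\{|\theta-\theta_2|<\varepsilon'\}\times I'
\]
for some $\varepsilon'>0$ and some open interval $I'$ with $t_c\in I'\subset I_c$. Take $0\le\chi\in C_c^\infty(I')$ with $\chi(t_c)>0$. Then $u_\chi$ is constant on each leaf near $\Sigma$, on both sides of it. By (b), so is $\phi$. This contradicts maximality, so $\theta_2=\pi/g$. In the same way $\theta_1=0$.

Every band is therefore a union of leaves, and (a) gives $w=0$ on every $U_c\times I_c$. By Lemma~\ref{cauchy}, $T_t(f-Af)=0$ for all $t$ close to 1. Since each $\tau_n$ is positive near 1, all harmonic components of $f-Af$ vanish. So $f$ is isoparametric.

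\medskip\noindent\textbf{Step 3: the remaining case, on one band.}
Now $\psi_v''=0$ on $K_0$ for all $c$ and all $v\in V_c$. Suppose first that $\phi$ is not constant. Then $K$ is nondegenerate. Also $K_0\ne\emptyset$, since otherwise $u$ would be locally constant and $K$ countable. We show that $K_0$ is the whole interior of $K$.

If not, some component $J$ of $K_0$ has an endpoint $e\notin K_0$ interior to $K$. On the compact set $\Gamma=\{u=e\}$ we have $\nabla u=0$ and $\Delta u=\psi_{\Delta u}(e)$. Choose $x_j\in U_c$ with $u(x_j)\uparrow e$. Then $\operatorname{dist}(x_j,\Gamma)\to0$. For any $\varepsilon>0$ and large $j$, the open ball about $x_j$ with this radius lies in $\{e-\varepsilon<u<e\}$ and touches $\Gamma$. At a touching point the gradient vanishes, so the Hessian of $u$ is nonpositive on a half-space of directions, and hence on all directions. Thus $\psi_{\Delta u}(e)\le0$. Balls in $\{e<u<e+\varepsilon\}$ give the opposite inequality, so $\psi_{\Delta u}(e)=0$.

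Since $\psi_{\Delta u}$ is affine on $J$, there is a constant $\lambda$ with $\Delta(u-e)+\lambda(u-e)=0$ on $\{u\in J\}$. This set contains a ball of one of the two kinds. In that ball $u-e$ has a strict sign, and it vanishes at the touching point. Hopf's lemma, which needs no sign condition on $\lambda$ when the boundary value is zero \citep[Lemma 3.4]{GT}, gives $\nabla u\neq0$ at that point. This is a contradiction.

Hence every $\psi_v$ is affine on $K$. Applying this to $\Delta u$ and to $v$, we find a number $\lambda_c$ such that $(\Delta+\lambda_c)v$ is constant on $U_c$ for every $v\in V_c$.

\medskip\noindent\textbf{Step 4: the remaining case, on the sphere.}
Suppose that $x\in U_c\cap U_{c'}$. Then $\cos R(x)\in I_c\cap I_{c'}$, and (b) provides $v\in V_c\cap V_{c'}$ that is not constant on $U_c\cap U_{c'}$. As $(\lambda_c-\lambda_{c'})v$ is constant there, $\lambda_c=\lambda_{c'}$. By connectedness, all $\lambda_c$ equal one number $\lambda$. If $\phi$ is constant, then so are the elements of $V_c$, and we take $\lambda=0$.

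Let $X$ range over a basis of the infinitesimal rotations. Each distribution $X(\Delta+\lambda)\Phi$ solves \eqref{wave} and vanishes on every $U_c\times I_c$. By Lemma~\ref{cauchy}, $(\Delta+\lambda)u_\chi$ is constant on $S$ whenever $\chi$ is supported close enough to 1. Thus
\[
\big(\lambda-n(n+d-1)\big)\Big(\int\tau_n\chi\,dt\Big)f_n=0,\qquad n\ge1 .
\]
For each $n$ we can choose $\chi$ so that the integral is positive. At most one $f_n$ with $n\ge1$ is therefore nonzero, and $f$ is harmonic.
\end{proof}

In other words, outside the two families the population ranking changes within every interval of locality levels.

\subsection{Depth orderings that agree with the density}

\begin{lemma}\label{transfer}
Suppose that $T_tf$ is a strictly increasing function of $f$ for every $t\in[t_0,1)$. Then so is $D_\beta$ for $0<\beta\le\min_xM(x,t_0)$.
\end{lemma}

\begin{proof}
Let $f(x)\ge f(y)$, and choose $t\in[t_0,1)$ with $M(x,t)=\beta$. Then
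$H(x,\beta)=\Phi(x,t)+\beta t\ge\Phi(y,t)+\beta t\ge H(y,\beta)$.
The first inequality is strict if $f(x)>f(y)$.
\end{proof}

\begin{theorem}[Converse]\label{converse}
If $f$ is harmonic or monotone isoparametric, then $D_\beta$ is a strictly increasing function of $f$ for all sufficiently small $\beta>0$.
\end{theorem}

\begin{proof}
Such a density has full support, so it suffices to verify the hypothesis of Lemma~\ref{transfer} for some $t_0<1$. If $f=1+f_n$, this follows from $T_tf=\tau_0(t)+\tau_n(t)f_n$.

Let $Q=\cos h\theta$ be an isoparametric coordinate. Replacing $P$ by $-P$ if necessary, assume that $a\ge b$. By \eqref{jacobi} and polynomial approximation, $T_t[\psi(Q)]=(\mathcal T\psi)(Q)$ for a bounded operator $\mathcal T$ on $C[-1,1]$, with $\mathcal Tp_k^{a,b}=\tau_{hk}(t)p_k^{a,b}$. By linearity, it is enough to show that $\mathcal T$ preserves strictly increasing functions when $r=\arccos t$ is small. We take $r<\pi/h$ small enough that $\tau_h(t)>0$, and restrict it further in Step 1.

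\medskip\noindent\textbf{Step 1: $(\mathcal T\psi)'(1)\ge0$ for every nondecreasing polynomial $\psi$.}
Fix $x\in N$. With $(z,\nu)$ as in \textbf{I3}, put $\zeta=1-\ip xz$, $\eta=\ip x\nu$ and
\[
G(\theta)=E\big((1-\zeta)\cos\theta+\eta\sin\theta-t\big)_+ .
\]
The function $G$ is Lipschitz. It vanishes for $\theta\ge r$, since the leaf at $\theta$ has distance at least $\theta$ from $x$. We claim that $G$ is nonincreasing if $r$ is small. This is clear when $N$ is a point, so let $\ell=\dim N\ge1$.

As $N$ is smooth and compact, $|\eta|=|\ip{x-z}\nu|\le C\zeta$ for a constant $C$. Also $E(\eta\mid z)=0$. The function $\zeta=|x-z|^2/2$ has a unique, nondegenerate minimum on $N$. By the Morse lemma, its distribution function $V$ satisfies $V'(s)\asymp s^{\ell/2-1}$ for small $s>0$.

For $0<\theta<r$, put $\delta=1-t/\cos\theta\in(0,1-t)$ and $\varepsilon=C\tan\theta$. For small $r$ we have $\varepsilon\le1/2$ and $\delta\le1/4$. The event $\mathcal E=\{\zeta-\eta\tan\theta<\delta\}$ satisfies
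\[
\{\zeta<\delta/(1+\varepsilon)\}\subset\mathcal E\subset\{\zeta<\delta/(1-\varepsilon)\},
\]
and $\eta$ integrates to zero over the smallest of these events. Hence, for a.e.\ $\theta\in(0,r)$,
\begin{align*}
-G'(\theta)&=\sin\theta\;E[(1-\zeta)1_{\mathcal E}]-\cos\theta\;E[\eta1_{\mathcal E}]\\
&\ge\frac{\sin\theta}2\,V\Big(\frac\delta{1+\varepsilon}\Big)-2C\delta\cos\theta\Big[V\Big(\frac\delta{1-\varepsilon}\Big)-V\Big(\frac\delta{1+\varepsilon}\Big)\Big]
\ \ge\ \delta^{\ell/2}\sin\theta\,(c_1-c_2\delta),
\end{align*}
where $c_1,c_2>0$ depend only on $N$ and $x$. This proves the claim.

Let $v=\psi(Q)$. Then $\partial_\theta v\le0$ on $(0,r)$, and \eqref{radial} gives
\[
\Delta T_tv(x)=T_t\Delta v(x)=\int G\,\partial_\theta(\varpi\,\partial_\theta v)\,d\theta=-\int G'\,\varpi\,\partial_\theta v\,d\theta\le0 .
\]
By \eqref{jacobi}, the left side equals $-2h^2(a+1)(\mathcal T\psi)'(1)$.

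\medskip\noindent\textbf{Step 2: from the endpoint to the whole interval.}
Define $\mathcal U$ on polynomials by $\mathcal U\psi'=(\mathcal T\psi)'$, and write $e_k=p_k^{a+1,b+1}$. The derivative of $p_{k+1}^{a,b}$ is a multiple of $e_k$, so $\mathcal Ue_k=\tau_{h(k+1)}(t)e_k$.

Since $a+1\ge b+1\ge-1/2$, the theorem of \citet{Gas} provides, for $s,s'\in[-1,1]$, probability measures $\mu_{s,s'}$ on $[-1,1]$ such that $e_k(s)e_k(s')=\int e_k\,d\mu_{s,s'}$ for all $k$. Let $p=\sum c_ke_k$ be a polynomial that is nonnegative on $[-1,1]$. For fixed $s$, the polynomial $p_s=\sum c_ke_k(s)e_k$ is then nonnegative as well. Step 1 gives $\mathcal Up(s)=\mathcal Up_s(1)\ge0$. Thus $\mathcal U$ extends to a bounded positive operator on $C[-1,1]$. It is symmetric for the weight $W(s)=(1-s)^{a+1}(1+s)^{b+1}$.

\medskip\noindent\textbf{Step 3: strict monotonicity.}
Let $\psi$ be continuous and strictly increasing. Its Bernstein polynomials are nondecreasing and converge uniformly. Passing to the limit shows that $\mathcal T\psi$ is nondecreasing and that
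\[
\int\varphi\,W\,d(\mathcal T\psi)=\int(\mathcal U\varphi)\,W\,d\psi,\qquad\varphi\in C[-1,1].
\]
If $\varphi\ge0$ is nonzero, then so is $\mathcal U\varphi$, because $\int(\mathcal U\varphi)W\,ds=\tau_h(t)\int\varphi W\,ds>0$. The measure $d\psi$ has full support, so the right side of the display is positive. Hence $d(\mathcal T\psi)$ has full support too.
\end{proof}

\section{DD-classifier at a fixed locality level}\label{s5}

Proposition~\ref{reduce} turns the last two theorems into statements about classification.

\begin{corollary}[Continuous densities]\label{cont}
Let $f$ be regular.
\begin{itemize}
\item[(i)] If $f$ is neither harmonic nor isoparametric, then $B(f)$ is nowhere dense.
\item[(ii)] If $f$ is harmonic or monotone isoparametric, then $B(f)$ contains an interval $(0,\beta_0)$.
\end{itemize}
\end{corollary}

A regular isoparametric density with connected level sets is monotone isoparametric. So the two cases are exhaustive among densities with connected level sets. For analytic densities the answer is complete without that condition, and the failure extends to arbitrary rules in the DD-plot.

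\begin{theorem}[Analytic densities]\label{analytic}
Let $f$ be positive, real analytic and nonconstant.
\begin{itemize}
\item[(i)] If $f$ is harmonic or monotone isoparametric, then $B(f)$ contains an interval $(0,\beta_0)$. Otherwise $B(f)$ is finite.
\item[(ii)] Suppose that $f$ is neither harmonic nor isoparametric. For all but finitely many $\beta\in(0,1)$, there are an orthogonal $O$ and $\varepsilon>0$ with the following property. For $F_1=F$, $F_2=OF$ and equal priors, every classifier that is a Borel function of $(D_\beta(x,F_1),D_\beta(x,F_2))$ has excess risk at least $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{If $D_\beta(x)=D_\beta(y)$ for infinitely many $\beta$, then $\Delta^kf(x)=\Delta^kf(y)$ for all $k\ge0$.}
Since $f>0$, $H(x,\cdot)$ is differentiable, and its derivative at $\beta$ is the solution $t$ of $M(x,t)=\beta$. By Rolle's theorem, $M(x,\cos r)=M(y,\cos r)$ for infinitely many $r\in(0,\pi)$. In polar coordinates, with $\omega$ ranging over the unit tangent vectors at $x$,
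\[
M(x,\cos r)=c\int_0^r\sin^{d-1}s\int f(x\cos s+\omega\sin s)\,d\omega\,ds .
\]
The right side is analytic in $r$ on all of $\mathbb R$. Hence $M(x,\cdot)=M(y,\cdot)$, so $\ip xZ$ and $\ip yZ$ have the same law for $Z\sim F$. Now $f_n(x)$ is the expectation of a fixed polynomial in $\ip xZ$. Thus $f_n(x)=f_n(y)$ for all $n$. The harmonic expansion of $\Delta^kf$ converges uniformly, and the assertion follows.

\medskip\noindent\textbf{Step 2.} \emph{If $\nabla f$ and $\nabla D_\beta$ are everywhere linearly dependent for infinitely many $\beta$, then $f$ is harmonic or isoparametric.}
Polar coordinates show that $M$ and $\Phi$ are analytic on $S\times(-1,1)$, with $\partial_tM<0$. So $D_\beta$ is analytic by the implicit function theorem. Take a coordinate box whose first coordinate is $f$. On this box the depths in question are functions of $f$. By Step 1, $\Delta f=\alpha_1(f)$ and $\Delta^2f=\alpha_2(f)$ there, so that
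\begin{equation}\label{chain2}
\alpha_2(f)=\alpha_1''(f)\,|\nabla f|^2+\alpha_1'(f)\,\alpha_1(f).
\end{equation}
If $\alpha_1$ is affine on some interval, then $\Delta f+\lambda f$ is constant on an open set for some $\lambda$. By analyticity this holds on $S$, and $f$ is harmonic. Otherwise \textbf{I1} applies to $f$ on a smaller box and yields a polynomial $P$ with $df\wedge dP=0$ on an open set. This identity extends to $S$ by analyticity. As the leaves are connected, $f$ is a function of $P$.

\medskip\noindent\textbf{Step 3: proof of (i).}
The first assertion is Corollary~\ref{cont}(ii). Suppose that $B(f)$ is infinite and that $f$ is not harmonic. By Proposition~\ref{reduce} and Step 1, the relations $\Delta f=\alpha_1(f)$ and $\Delta^2f=\alpha_2(f)$ hold on all of $S$. By Step 2, $f=\psi(\theta)$. The function $\psi$ is analytic, being the restriction of $f$ to a geodesic normal to $N$.

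If $\psi$ has no local extremum in $(0,\pi/g)$, then $f$ is a strictly monotone function of $P$. Otherwise let $\theta_*$ be such an extremum, and consider pairs $\theta_1<\theta_*<\theta_2$ near it with $\psi(\theta_1)=\psi(\theta_2)$. On the open interval of these common values, $\alpha_1$ is analytic and not affine. So \eqref{chain2} and continuity give $\psi'(\theta_1)=-\psi'(\theta_2)$. It follows that $\theta_1+\theta_2=2\theta_*$, and $\psi$ is symmetric about $\theta_*$.

The function $\Delta f$ takes the same value at $\theta_1$ and $\theta_2$. By \eqref{radial}, $\kappa(\theta_*+s)=-\kappa(\theta_*-s)$ for small $s$. Since $\kappa$ is analytic on $(0,\pi/g)$ and unbounded at both ends, this forces $\theta_*=\pi/(2g)$. Then $\kappa(\theta_*)=0$ gives $m_+=m_-$. Thus $\psi$ is symmetric about the midpoint and has no other interior extremum. So $f$ is a strictly monotone function of $2P^2-1$.

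\medskip\noindent\textbf{Step 4: proof of (ii).}
By Step 2, for all but finitely many $\beta$ there is an analytic coordinate box whose first two coordinates are $D=D_\beta$ and $f$. At most one slice $\{D=\text{const}\}$ of the box lies in a great hypersphere. Indeed, $D$ is then constant on that hypersphere by analyticity, and any two great hyperspheres meet.

Choose a slice $\Sigma$ that lies in no great hypersphere, choose $x\in\Sigma$, and let $\xi=\nabla D(x)\in\mathbb R^q$. The analytic functions $f-f(x)$ and $\ip\xi\cdot$ do not vanish identically on $\Sigma$. So both are nonzero at points $y\in\Sigma$ arbitrarily close to $x$. If $y$ is close enough, the plane $E=\operatorname{span}(x,y)$ does not contain the normal vector $\xi$. Hence $\xi$ has nonzero projections on both $E$ and $E^\perp$.

Let $O_\pm$ be the orthogonal involutions that exchange $x$ and $y$ and act as $\pm\mathrm{Id}$ on $E^\perp$. The vectors $O_+\xi$ and $O_-\xi$ are linearly independent. So for one choice $O$, the vector $O\xi$ is not parallel to $\nabla D(y)$. The DD-map $\Psi=(D,D\circ O)$ is then a submersion at $y$, and by symmetry at $x$. Moreover $\Psi(x)=\Psi(y)$, while $f-f\circ O$ has opposite signs at $x$ and $y$.

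Take neighbourhoods of $x$ and $y$ on which $f-f\circ O$ keeps its sign and is bounded away from zero. Restrict $\sigma$ to either one and push it forward by $\Psi$. Both resulting measures dominate a multiple of Lebesgue measure on a common disc about $\Psi(x)$. Whichever label a rule gives to a point of this disc, the label is wrong for one of the two neighbourhoods. This bounds the excess risk below, uniformly in the rule.
\end{proof}

We next determine when the choice of the level is entirely immaterial.

\begin{theorem}[Optimality at every level]\label{all}
A regular density $f$ has $B(f)=(0,1)$ if and only if it has one of the following forms, with $\psi$ strictly increasing:
\begin{itemize}
\item[(i)] $f(x)=\psi(\ip\mu x)$, where $\mu\in S$;
\item[(ii)] $f(x)=\psi(|\Pi x|^2)$, where $\Pi$ is the orthogonal projection on a nonzero proper subspace;
\item[(iii)] $f=1+f_2$.
\end{itemize}
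\end{theorem}

\begin{proof}
\textbf{Step 1: sufficiency.} By Lemma~\ref{transfer} with $t_0\downarrow-1$, it is enough to show that $T_tf$ is a strictly increasing function of $f$ for every $t\in(-1,1)$. In case (iii) this holds because $\tau_2(t)$ is a positive multiple of $(1-t^2)^{d/2+1}$.

For the other cases, let $A_1,A_2$ be even continuous functions on the circle. Suppose that on $[0,\pi]$ the first is strictly decreasing and the second is nonincreasing and nonconstant. Then $A_1*A_2$ is strictly decreasing on $[0,\pi]$. Indeed, $A_2$ is a constant plus a positive mixture of indicators of arcs $[-\gamma,\gamma]$ with $0<\gamma<\pi$. For one such arc, the derivative of the convolution at $\alpha\in(0,\pi)$ is $A_1(\alpha+\gamma)-A_1(\alpha-\gamma)<0$.

By invariance, $T_tf$ is a function of $\ip\mu x$ in case (i) and of $|\Pi x|^2$ in case (ii). Put $x=e\cos\alpha+e'\sin\alpha$ with $e,e'$ orthonormal. In case (i) take $e=\mu$. In case (ii) take $e$ in the range and $e'$ in the kernel of $\Pi$. Write a uniform point as $\rho(e\cos\varphi+e'\sin\varphi)+y^\perp$. Given $(\rho,y^\perp)$, the angle $\varphi$ is uniform. So $T_tf(x)$ is an average of circular convolutions with kernel $(\rho\cos\varphi-t)_+$.

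In case (i) the observation above applies whenever $\rho>|t|$, and the other convolutions are nonincreasing. In case (ii) the density is a strictly increasing function of $\cos2\varphi$, so we may average the kernel over $\varphi$ and $\varphi+\pi$. The averaged kernel is a nondecreasing function of $\cos2\varphi$, nonconstant when $\rho>|t|$. The observation then applies to the doubled angle.

\medskip\noindent\textbf{Step 2: necessity.} By Proposition~\ref{reduce} and Lemma~\ref{dual}(i), $\Phi(\cdot,t)$ is a strictly increasing function of $f$ for every $t\in(-1,1)$. Let $Z\sim F$. Letting $t\downarrow-1$ shows that $\ip x{EZ}$ is a nondecreasing function of $f(x)$. If $EZ\ne0$, this function of $f$ is strictly increasing, because a nonzero linear function is not constant on any open subset of $S$. This is case (i).

If $EZ=0$, then the quadratic form $K(x)=E\ip xZ^2=2\int_{-1}^1\Phi(x,t)\,dt-1$ is a strictly increasing function of $f$. The value $K(x)$ determines $\Phi(x,\cdot)$, hence the law of $\ip xZ$, hence $f_n(x)$. Write $f_n=\psi_n(K)$, with $\psi_n$ smooth at the regular values of $K$. If every $\psi_n''$ vanishes at all these values, then each $f_n$ is affine in $K$ by analyticity. This is case (iii).

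Otherwise $\psi_n''(c)\ne0$ for some $n$ and some regular value $c$. Both $\Delta f_n$ and $\Delta K$ are functions of $K$, so the chain rule shows that $|\nabla K|^2$ is constant on $\{K=c\}$. In the plane of two eigenvectors of $K$ with eigenvalues $\lambda<c<\lambda'$, this constant equals $4(c-\lambda)(\lambda'-c)$. Hence $K$ has exactly two distinct eigenvalues. This is case (ii).
\end{proof}

\section{Examples}\label{s6}

\subsection{Standard directional models}

Theorem~\ref{all} covers the nonuniform von Mises--Fisher densities and the bipolar and girdle Watson densities. By Proposition~\ref{reduce}, any two of them, with any priors, are separated optimally at every $\beta\in(0,1)$ by a suitable increasing curve. This includes the first setup of Scenario 1 and all of Scenario 2 in \citet{GRP}, and agrees with the insensitivity to $\beta$ reported there. Most other standard models behave in the opposite way.

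\begin{corollary}
Let $f$ be positive and analytic, with a strict local maximum at $\mu$. If $f$ is neither a polynomial nor rotationally symmetric about $\mu$, then $B(f)$ is finite and the conclusion of Theorem~\ref{analytic}(ii) holds.
\end{corollary}

\begin{proof}
The density is not harmonic. If it were isoparametric, the connected leaf through $\mu$ would be a point. Then $m_+$ or $m_-$ would equal $d-1$, and \textbf{I2} would give $g=1$ and $P=\pm\ip\mu\cdot$.
\end{proof}

The corollary applies to Bingham and angular central Gaussian densities with distinct eigenvalues, and to Kent densities on $S^2$ with nonzero ovalness. It also applies to finite von Mises--Fisher mixtures that have an isolated mode and no axis of rotational symmetry.

\subsection{Optimal models without rotational symmetry}

Harmonic densities can have arbitrarily many modes. For an isoparametric example with $g=3$, identify $S^4$ with the traceless symmetric $3\times3$ matrices $X$ such that $\operatorname{tr}X^2=1$, and take $P=3\sqrt6\det X$. For $g=4$, take $P=1-2|\sum z_j^2|^2$ on the unit sphere of $\mathbb C^n$, $n\ge3$. Hence, for $\gamma\neq0$, the densities proportional to
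\[
\exp(\gamma\det X)\qquad\text{and}\qquad\exp\Big(\gamma\,\Big|\sum z_j^2\Big|^2\Big)
\]
have all small levels as Bayes levels. Their means vanish, so their global cosine depth is constant and carries no information. The construction of \citet{FKM} gives further examples, in which the density contours are not the orbits of any group of isometries.

\subsection{An isolated Bayes level}

The finite exceptional set in Theorem~\ref{analytic} cannot be removed.

\begin{proposition}
There is a positive analytic density on $S^2$, neither harmonic nor isoparametric, with $1/2\in B(f)$.
\end{proposition}

\begin{proof}
For even $f$ we have $D_{1/2}=1+\mathcal Cf$, where $\mathcal Cf(x)=\int|\ip xy|f(y)\,d\sigma(y)$. On harmonics of even degree $n$, the eigenvalues of $\mathcal C$ satisfy $c_0=1/2$ and $c_{n+2}=-c_n(n-1)/(n+4)$. So the eigenvalue $1/128$ occurs only in degree 6. In that degree, the harmonics invariant under the full icosahedral group are the multiples of a single $Y\ne0$. This group contains $-\mathrm{Id}$.

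Let $X_1,X_2,X_3$ be a basis of the infinitesimal rotations. Consider the smooth invariant functions with finite norm
\[
\|v\|=\sum_{k\ge0}\frac1{k!}\max_{i_1,\dots,i_k}\|X_{i_1}\cdots X_{i_k}v\|_\infty .
\]
They are analytic, and they form a Banach algebra by Leibniz's rule. An integral operator with kernel $K(\ip xy)$ commutes with the $X_i$, so its norm on this algebra is at most $\sup|K|$. Approximating $|s|$ by polynomials shows that $\mathcal C$ is compact.

Let $\mathcal C_0v$ be $\mathcal Cv$ minus its mean. The equation $v=\gamma\,\mathcal C_0e^v$ has the solution $v=0$ for every $\gamma$. At $\gamma=128$, the linearization $\mathrm{Id}-\gamma\mathcal C_0$ has kernel $\mathbb RY$ and range $Y^\perp$. Its $\gamma$-derivative sends $Y$ to $-Y/128$, which is outside that range. By the theorem on bifurcation from a simple eigenvalue \citep{CRab}, there is a solution $v\ne0$ with $\gamma>0$. It has mean zero, so it is not constant.

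For $f\propto e^v$, the depth $D_{1/2}$ is an increasing affine function of $\log f$. So $1/2\in B(f)$. If $f$ were harmonic, $D_{1/2}$ would also be affine in $f$, which is impossible. On $S^2$, \textbf{I2} forces $g=1$, so isoparametric densities are rotationally symmetric. A nonconstant function cannot have both rotational and icosahedral symmetry.
\end{proof}

\section{Conclusion}\label{s7}

Exact optimality of the local cosine depth classifier over a range of levels is a rigid geometric property. It forces the density to be harmonic or isoparametric, and it holds for all regular harmonic and monotone isoparametric densities. Localization therefore extends optimality well beyond unimodal rotational symmetry, although not to general mixtures or to the usual anisotropic models.

The results concern the population classifier and models closed under orthogonal transformations. They do not exclude optimality for a particular pair of other distributions. Two questions remain open here: which nonanalytic isoparametric densities with nonmonotone profile have an interval of Bayes levels, and whether ``nowhere dense'' in Corollary~\ref{cont} can be improved to ``finite''.

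\end{document}
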